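\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{examp}{Example}[section]
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\TC}{T_{\rm C}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\eps}{\varepsilon}

\title{Optimal coalescence time of monotone two-phase\\
quasi-birth-and-death samplers\\ for nonincreasing distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Masuyama's perfect samplers on $\{0,1,\dots,N\}$ use a monotone
birth-and-death process built from ratios of nearby target weights. We
determine how much is gained by giving the process an autonomous phase
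with two values. If the transition probabilities at each level may use
the ratios within distance $r$, then the optimal expected coalescence
time, in the worst case over nonincreasing targets, is of order
$N^2/r+N\sqrt{\ln N}$. An explicit process attains this order, and the
lower bound holds for the uniform target. With $M$ phases, a lower
bound of order $N^2/(rM)$ remains. If all the ratios may be used, then
four phases achieve $O(N\ln\ln N)$ for unimodal targets, and for every
positive target two phases come within a factor $O(\ln N)$ of the
optimum over any number of phases.
\end{abstract}

\section{Introduction}

Coupling From The Past (CFTP), due to \citet{PW}, turns a Markov chain
into an exact sampler of its stationary distribution. Its cost is
governed by the {\it coalescence time} $\TC$: the first time at which
the copies of the chain, started from all states and driven by the same
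random numbers, agree. For a monotone chain it is enough to follow the
extreme copies.

Let $\pi=(\pi_i)$ be a positive distribution on
$\bbZ_N=\{0,1,\dots,N\}$, and let $\gamma(i)=\pi_i/\pi_{i+1}$.
\citet{M17} constructed a monotone birth-and-death process (BD-process)
with stationary distribution $\pi$ whose transition probabilities at
$i$ involve only $\gamma(i-2)$, $\gamma(i-1)$ and $\gamma(i)$. His
samplers therefore need neither a normalizing constant nor a table of
cumulative sums. He proved that $\EE[\TC]\le\theta N$, where $\theta$
depends on $\pi$ (see Remark~\ref{rem-theta}). For the uniform and Zipf
distributions this bound is of order $N^2$.

No BD-process improves on the order $N^2$ for the uniform distribution
\citep{BDSX,FK}. For {\it mixing}, the standard remedy is to lift the
chain to a larger state space. \citet{DHN} reached the uniform
distribution in $O(N)$ steps by adding a direction of motion, and
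\citet{CLP} showed that conductance limits what any lifting can do. See
\citet{ATS} for further limits, and \citet{Kr} and \citet{RMK} for
liftings of the path. These works do not treat the coalescence of all
copies, and the chain of \citet{DHN} does not keep its copies in order.
We know of no earlier monotone nearest-neighbor sampler, with a bounded
number of auxiliary states, that has been shown to coalesce in $o(N^2)$
steps for these targets.

Our aim is to find out how far the order $N^2$ can be lowered while
monotonicity and the local use of the weights are retained. We work with
quasi-birth-and-death processes (QBD-processes). A state is a pair
$(i,s)$ of a {\it level} $i\in\bbZ_N$ and a {\it phase} $s$, which
takes $M$ values. An {\it $M$-phase monotone QBD-process (MQBD) for
$\pi$} is given by an update
\[
(i,s)\longmapsto(\phi(i,s,U_t),\chi(s,U_t)),
\]
where the $U_t$'s are i.i.d.\ uniform random variables, such that
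\begin{enumerate}
\item[(i)] $\phi(i,s,u)$ is nondecreasing in $i$, and
$|\phi(i,s,u)-i|\le1$;
\item[(ii)] there is a stationary distribution $\mu$ with
$\sum_s\mu(i,s)=\pi_i$ for all $i$.
\end{enumerate}
The phase is autonomous, that is, $\chi$ does not depend on the level.
This is the pathwise form of block-monotonicity \citep[see][]{M15}, and
$M=1$ gives the monotone BD-processes. The time $\TC$ refers to all
$M(N+1)$ copies.

Fix $N$ and an integer $1\le r\le N$. An {\it $r$-local rule} assigns
an MQBD, on a fixed set of phases, to every positive nonincreasing
$\pi$, in such a way that the transition probabilities out of level $i$
depend on $\pi$ only through the $\gamma(j)$ with $i-r\le j<i+r$. They
may depend arbitrarily on $i$ and $N$. Masuyama's rule is $2$-local and
has one phase, whereas $r=N$ imposes no restriction. Let $T^*(N,r)$ be
the infimum, over two-phase $r$-local rules, of the supremum of
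$\EE[\TC]$ over positive nonincreasing targets. Our main result
(Theorem~\ref{thm-main}) is that, for $N\ge2$,
\begin{equation}\label{eq-main}
c\Big(\frac{N^2}{r}+N\sqrt{\ln N}\Big)\le T^*(N,r)\le
C\Big(\frac{N^2}{r}+N\sqrt{\ln N}\Big).
\end{equation}
Here and below, $c$ and $C$ are positive absolute constants that may
change from line to line.

Thus one extra bit of state lowers $N^2$ to $N\sqrt{\ln N}$ and no
further, and the gain has to be paid for by reading distant weights.
The first term of the lower bound extends to $M$ phases in the form
$cN^2/(rM)$. In particular, Masuyama's order $N^2$ for the uniform and
Zipf distributions is optimal whenever $r$ and $M$ are bounded. The
second term does depend on the number of phases: without locality, four
phases give $O(N\ln\ln N)$ for unimodal targets. Finally, for an
arbitrary positive target and without locality, two phases replace the
bound $\theta N$ by $C(\theta+N)\ln(N+1)$.

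We write $F(i)=\sum_{j\le i}\pi_j$, $\Fb(i)=1-F(i)$,
$\pi(B)=\sum_{j\in B}\pi_j$, $x\wedge y=\min(x,y)$ and
$x\vee y=\max(x,y)$. We put $\pi_j=0$ for $j>N$. {\it Edge} $i$ joins
levels $i$ and $i+1$. The inverse conductance of the path is
\[
\eta=\max_{0\le i<N}\frac{F(i)\wedge\Fb(i)}{\pi_i\wedge\pi_{i+1}}.
\]
Note that $\eta\le N$ if $\pi$ is unimodal.

Section~\ref{sec-upper} constructs the processes and proves the upper
bounds. Section~\ref{sec-lower} proves the lower bounds.
Section~\ref{sec-samplers} translates the results into running times of
perfect samplers.

\section{Monotone QBD-process from the target distribution}
\label{sec-upper}

Section~\ref{sub-con} describes a family of two-phase MQBDs and selects
a member of it. Section~\ref{sub-time} estimates the coalescence time.

\subsection{Construction of the process}\label{sub-con}

Fix $h\ge1$, and let $\lambda=1/(h+1)$ and $z=1-\lambda=h\lambda$. A
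sequence with $w_{-1}=w_N=0$ and $w_0,\dots,w_{N-1}>0$ is {\it
admissible} if
\begin{equation}\label{eq-adm}
w_i\le z(\pi_i+w_{i-1}),\qquad w_{i-1}\le z(\pi_i+w_i),\qquad
i\in\bbZ_N.
\end{equation}
For such a sequence, define
\[
a_i=\pi_i+w_{i-1}-w_i,\quad b_i=\pi_i+w_i-w_{i-1},\quad
p_i=\frac{w_i}{ha_i},\quad q_i=\frac{w_{i-1}}{hb_i}.
\]
Then $a_i,b_i>0$ and $a_i+b_i=2\pi_i$. The two inequalities in
(\ref{eq-adm}) say that $p_i\le1$ and $q_i\le1$, with the same cases of
equality.

The phases are $+$ and $-$. With probability $\lambda$, a step is a
{\it refresh}: every copy keeps its level, and all copies receive the
same uniformly chosen phase. Otherwise the step is a {\it move}: a
common uniform random variable $V$ is drawn, a copy at $(i,+)$ goes to
$(i+1,+)$ if $V<p_i$, and a copy at $(i,-)$ goes to $(i-1,-)$ if
$V<q_i$. This is a discrete counterpart of an on/off storage process
with level-dependent rates \citep{BKKP}.

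\begin{thm}\label{thm-con}
Every admissible sequence defines an MQBD for $\pi$. Its update
preserves the product order with $-<+$, so that $\TC$ is the meeting
time of the copies started from $(0,-)$ and $(N,+)$.
\end{thm}

\begin{proof}
A refresh preserves the order. In a move, copies in phase $+$ rise by
zero or one and copies in phase $-$ fall by zero or one, which also
preserves the order. Let $\mu(i,+)=a_i/2$ and $\mu(i,-)=b_i/2$. The net
flow into $(i,+)$ is
\[
\frac z2(a_{i-1}p_{i-1}-a_ip_i)+\frac\lambda4(b_i-a_i)
=\frac\lambda2(w_{i-1}-w_i)+\frac\lambda2(w_i-w_{i-1})=0.
\]
The computation at $(i,-)$ is symmetric.
\end{proof}

We choose $w$ greedily. Fix a positive integer $\ell$ and divide
$\bbZ_N$ into blocks $B_k=\{k\ell,\dots,(k+1)\ell-1\}\cap\bbZ_N$,
$k\ge0$, with last elements $e_k$. Starting from $w_{-1}=0$, let
\begin{equation}\label{eq-w}
w_i=\big[z(\pi_i+w_{i-1})\big]\wedge v^k_i\quad(i\in B_k),\qquad
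\text{where}\quad v^k_i=\sum_{j=i+1}^{(k+2)\ell-1}z^{j-i}\pi_j.
\end{equation}

\begin{lem}\label{lem-w}
Suppose that either {\rm(a)} $\ell=N+1$ and $h\ge\eta$, or {\rm(b)}
$\pi$ is nonincreasing and $h\ge2\ell$. Then (\ref{eq-w}) is
admissible, and each block $B_k$ contains a level $m_k$ such that:
\begin{enumerate}
\item[\rm(i)] $p_i=1$ and $w_i\ge w_{i-1}$ for $k\ell\le i<m_k$;
\item[\rm(ii)] $w_i=v_i^k$ for $m_k\le i\le e_k$;
\item[\rm(iii)] $q_i=1$ and $w_i\le w_{i-1}$ for $m_k<i\le e_k$.
\end{enumerate}
In case {\rm(b)}, the resulting rule is $r$-local whenever
$r\ge2\ell-1$.
\end{lem}

\begin{proof}
Clearly $w_N=0$, $w_i>0$ for $0\le i<N$, and the first inequality of
(\ref{eq-adm}) holds. We have $w_{i-1}\le F(i-1)\wedge\Fb(i-1)$ in case
(a), and $w_{i-1}\le2\ell\pi_i$ in case (b). In both cases
$w_{i-1}\le h\pi_i$, or equivalently
\begin{equation}\label{eq-star}
w_{i-1}\le z(\pi_i+w_{i-1}).
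\end{equation}
Let $i\in B_k$. If $w_i=z(\pi_i+w_{i-1})$, then (\ref{eq-star}) gives
$w_i\ge w_{i-1}$, and hence $w_{i-1}\le z(\pi_i+w_i)$. If $w_i=v^k_i$,
then $w_{i-1}\le v^k_{i-1}=z(\pi_i+w_i)$. Thus $w$ is admissible.

Let $m_k$ be the first $i\in B_k$ with $w_i=v_i^k$. It exists if
$e_k=N$. If $e_k<N$, we are in case (b), and its nonexistence would
give
\[
w_{e_k}\ge\pi_{e_k}(z+z^2+\dots+z^\ell)\ge v^k_{e_k},
\]
a contradiction. Statement (i) follows. Next suppose that
$i-1,i\in B_k$ and $w_{i-1}=v^k_{i-1}=z(\pi_i+v^k_i)$. Comparison with
(\ref{eq-star}) gives $v^k_i\le w_{i-1}\le z(\pi_i+w_{i-1})$. Hence
$w_i=v^k_i\le w_{i-1}$ and $q_i=1$, and induction proves (ii) and
(iii).

By (ii),
\begin{equation}\label{eq-start}
w_{k\ell-1}=\sum_{j=1}^{\ell}z^j\pi_{k\ell-1+j},\qquad k\ge1.
\end{equation}
Therefore $p_i$ and $q_i$, $i\in B_k$, depend only on the weights in
$B_k\cup B_{k+1}$. They do not change when these weights are multiplied
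by a constant, which proves locality.
\end{proof}

\subsection{Expected coalescence time of the copies}\label{sub-time}

We begin with a single block and an arbitrary positive target.

\begin{thm}\label{thm-general}
For $\ell=N+1$ and $h=N\vee\eta$, the process (\ref{eq-w}) satisfies
\[
\EE[\TC]\le C(N+\eta)\ln(N+1).
\]
\end{thm}

\begin{proof}
Call the period between two successive refreshes an {\it epoch}. Its
number of moves is geometric, and is at least $N$ with probability
$z^N\ge1/3$. Let $R_\pm$ be the transition matrix of the level over an
epoch in phase $\pm$, and let $K=(R_++R_-)/2$. By Lemma~\ref{lem-w},
every move takes a copy in phase $-$ down while it is above $m_0$, and
takes a copy in phase $+$ up while it is below $m_0$. Hence
$K(i,\{0,\dots,m_0\})\ge1/6$ for all $i$ and, by the memoryless
property, $K(i,\cdot)\ge R_+(m_0,\cdot)/6$ for $i\le m_0$. Thus
\begin{equation}\label{eq-doeblin}
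K^2(i,\cdot)\ge R_+(m_0,\cdot)/36,\qquad i\in\bbZ_N.
\end{equation}
We pass from mixing to coalescence as \citet{PW} do. After the first
refresh and $2j$ further epochs, the levels $X\le Y$ of the extreme
copies satisfy
\begin{equation}\label{eq-PW}
\PP(X\ne Y)\le\EE[Y]-\EE[X]\le N(35/36)^j.
\end{equation}
So $C\ln(N+1)$ epochs suffice on average. Each has mean length $h+1$,
and Wald's identity completes the proof.
\end{proof}

\begin{rem}\label{rem-theta}
Let $\hat p_i$ be the birth probabilities of Masuyama's process. His
parameter is
$\theta=\max_i\{F(i)/(\pi_i\hat p_i)\}\wedge
\max_i\{\Fb(i)/(\pi_i\hat p_i)\}$. Detailed balance gives
$\pi_i\hat p_i\le\pi_i\wedge\pi_{i+1}$, and so $\eta\le\theta$.
\end{rem}

Shorter blocks make the motion over long distances slower, but they
merge nearby copies more quickly. The next theorem shows that the two
costs add. We have not tried to optimize the constants.

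\begin{thm}\label{thm-upper}
If $\pi$ is nonincreasing, $1\le\ell\le N$ and $h=3000\ell$, then the
process (\ref{eq-w}) satisfies
\[
\EE[\TC]\le C\Big(\frac{N^2}{\ell}+\ell\ln(2\ell)\Big).
\]
\end{thm}

\begin{proof}
After the first refresh, which takes mean time $1/\lambda$, the extreme
copies have a common phase $S$ and levels $X\le Y$. A {\it flip} is a
change of phase; it has probability $\lambda/2$ at each step. A {\it
run} is the period from a flip, or from the starting time, to the next
flip. We often use $z^{2\ell}\ge1/2$.

Let $W_i=\pi_i+w_{i-1}+w_i=a_i+2w_i=b_i+2w_{i-1}$. A copy at $(i,+)$
crosses edge $i$ before the next flip with probability
\begin{equation}\label{eq-cross}
\frac{2hp_i}{1+2hp_i}=\frac{2w_i}{W_i}.
\end{equation}
For $0\le i<N$, put
\[
d_i^+=\frac1{w_i}-\frac2{W_i}=\frac1{w_i(1+2hp_i)},\qquad
d_i^-=\frac1{w_i}-\frac2{W_{i+1}}=\frac1{w_i(1+2hq_{i+1})}.
\]
Then $zp_id_i^+=\lambda/W_i$ and $zq_{i+1}d_i^-=\lambda/W_{i+1}$. Since
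$d_i^+-d_i^-=2/W_{i+1}-2/W_i$, there is a function $\psi$ with
\[
\psi(i+1,\pm)-\psi(i,\pm)=d_i^\pm,\qquad \psi(i,+)-\psi(i,-)=2/W_i.
\]
Its one-step drift is negative at $(N,+)$, positive at $(0,-)$ and zero
elsewhere. Let $\omega=\pi(B_0\cup B_1)$, which is at least every
$w_i$. It follows that
\[
D=\omega\{\psi(Y,S)-\psi(X,S)\}=\omega\sum_{X\le i<Y}d_i^S
\]
is a nonnegative supermartingale, and that $D\ge1/(1+2h)$ unless $X=Y$.
Let $\delta=1/30$.

\medskip\noindent
{\it Step 1. From any state, the mean time until $Y\le m_0$ and $S=+$
is at most $Ch(N/\ell)^2$.}

Define $f$, up to an additive constant, by
\begin{align*}
f(i+1,\pm)-f(i,\pm)&=2(\Fb(i)\mp w_i)\,d_i^\pm,\\
f(i,+)-f(i,-)&=\frac{4(\Fb(i)-w_i)}{W_i}+2
=\frac{4(\Fb(i-1)+w_{i-1})}{W_i}-2.
\end{align*}
The first expressions for $d_i^\pm$ show that these equations are
consistent. The drift of $f$ equals $-\lambda$ at every state except
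$(0,-)$. Since $w_i\le\Fb(i)$, the maximum of $f$ is
$f(N,+)=f(N,-)+2$. Hence the mean time to reach $(m_0,-)$ from a level
above $m_0$ is at most
\begin{equation}\label{eq-hit}
\frac1\lambda\Big(2+4\sum_{i=m_0}^{N-1}\Fb(i)d_i^-\Big).
\end{equation}
The edges in this sum are of two kinds.

If $m_k\le i<e_k$, then $q_{i+1}=1$ and
$w_i\ge(\pi_{i+1}+\dots+\pi_{i+\ell})/2$. As $\pi$ is nonincreasing,
$\Fb(i)/w_i\le2\lceil N/\ell\rceil\le4N/\ell$. These edges contribute
at most $2N^2/(\ell h)$ to the sum.

If $k\ge1$ and $k\ell-1\le i<m_k$, then
$w_i\ge w_{k\ell-1}\ge\pi(B_k)/2$ by (\ref{eq-start}). Again
$\Fb(i)/w_i\le4N/\ell$. Moreover,
$w_id_i^-=b_{i+1}/W_{i+1}\le2\pi_{i+1}/\pi(B_k)$, where $i+1\in B_k$.
These edges contribute at most $8N/\ell$ for each $k$, and there are at
most $N/\ell$ such $k$.

So (\ref{eq-hit}) is at most $Ch(N/\ell)^2$. Once $Y\le m_0$ in phase
$-$, it only remains to wait for a flip.

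\medskip\noindent
{\it Step 2. If $Y\le m_0$ and $S=+$, then with probability at least
$1/2$ we have $S=+$ and $D\le\delta/2$ after $\ell$ steps.}

With probability at least $1-\ell\lambda$, all $\ell$ steps are moves.
In that case $X\ge m_0$ afterwards, because $p_i=1$ for $i<m_0$. Under
moves in phase $+$, the quantity $A=\sum_{X\le i<Y}1/p_i$ is a
supermartingale, with initial value at most $\ell$. Its final value
therefore exceeds $5\ell$ with probability at most $1/5$.

Let $j$ be the first index with $j\ge m_0$ and $w_j<\omega/20$. By
(\ref{eq-cross}) and $2w_{i-1}\le W_i$, the probability that $Y$
exceeds $j$ before the next flip is at most
\[
\prod_{i=m_0}^{j}\frac{2w_i}{W_i}\le\frac{2w_j}{W_{m_0}}\le\frac15.
\]
Here we used $W_{m_0}=\sum_{i=0}^{2\ell-1}z^{|i-m_0|}\pi_i\ge\omega/2$.
Outside the three exceptional events, $m_0\le X\le Y\le j$ and so
$D\le20A/(2h)\le50\ell/h=\delta/2$.

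\medskip\noindent
{\it Step 3. Start with $S=+$ and $D\le\delta/2$, and let $\sigma$ be
the first time that $D=0$ or $D>\delta$. Then $\EE[\sigma]\le Ch\ln h$
and $\PP(D_\sigma=0)\ge1/2$.}

The second assertion follows from the first and the supermartingale
property. To prove the first, call edge $i\in B_k$ {\it fast} if
$i<m_k$, {\it special} if $i\in\{m_k,e_k\}$, and {\it good} otherwise.
A good edge has $q_{i+1}=1$ and $a_i\ge\pi_i$, so that $hp_i\le2\ell$
and $d_i^-\le d_i^+/4$. Call a time $t<\sigma$ good if $S_t=+$ and all
the edges between $X_t$ and $Y_t$ are good. A flip from such a time
divides $D$ by at least four. The identity
\[
\sqrt{D'}=\sqrt D+\frac{D'-D}{2\sqrt D}
-\frac{(\sqrt{D'}-\sqrt D)^2}{2\sqrt D}
\]
shows that the conditional mean of $\sqrt{D_{t+1}}$ is always at most
$\sqrt{D_t}$, and is at most $(1-\lambda/16)\sqrt{D_t}$ at a good time.
Let $\Gamma$ be the number of good times. Optional stopping at the
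$(g+1)$st good time, where $D\ge1/(1+2h)$, yields
$\PP(\Gamma>g)\le\sqrt{1+2h}\,(1-\lambda/16)^g$. Hence
\begin{equation}\label{eq-good}
\EE[\text{number of flips from good times}]
=\frac\lambda2\EE[\Gamma]\le C\ln h.
\end{equation}

Consider now a run in phase $+$ that begins before $\sigma$, and
condition on the past. We claim that, with probability at least $1/2$,
it contains the time $\sigma$ or ends with a flip from a good time.

First, each copy visits at most six blocks on average during the run.
Indeed, let $k\ge1$ and $e_k<N$. By (\ref{eq-start}),
$\sum_{i\in B_k}a_i=\pi(B_k)+w_{k\ell-1}-w_{e_k}\ge\pi(B_k)$, while
$w_i\le2\pi(B_k)$ on $B_k$. A copy entering $B_k$ thus reaches
$B_{k+1}$ before the flip with probability
$\prod_{i\in B_k}(1+a_i/(2w_i))^{-1}\le4/5$.

If the event in the claim fails, then the flip is made from a time
before $\sigma$ at which either edge $X$ is fast or a special edge lies
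between $X$ and $Y$. By (\ref{eq-cross}), the first possibility has
probability at most $6\ell/(1+2h)$. For the second, mark the beginning
of the run and each time before $\sigma$ at which $Y$ has just crossed
a special edge. The mean number of marked times is at most
$1+2\cdot6=13$. If $(X,Y)=(x,y)$ at a marked time, the flip occurs
before $X$ reaches $y$ with probability at most
\[
\sum_{x\le i<y}\frac1{1+2hp_i}\le D\le\delta.
\]
The second possibility forces this to happen for some marked time. As
$13\delta+3\ell/h<1/2$, the claim follows.

By the claim and (\ref{eq-good}), the mean number of runs in phase $+$
that begin before $\sigma$ is at most $2(1+C\ln h)$. Each of them,
together with the following run in phase $-$, has conditional mean
length $4/\lambda$. Wald's identity gives $\EE[\sigma]\le Ch\ln h$.

\medskip
Finally, perform Steps 1--3 in order, returning to Step 1 whenever Step
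2 or Step 3 fails. From any state, one attempt has mean duration at
most $Ch\{(N/\ell)^2+\ln h\}$ and ends in coalescence with probability
at least $1/4$. This proves the theorem.
\end{proof}

The best order given by Theorem~\ref{thm-upper} is $N\sqrt{\ln N}$.
With two more phases, long and short blocks can be used in turn.

\begin{prop}\label{prop-four}
If $N\ge3$ and $\pi$ is unimodal, there is a four-phase MQBD for $\pi$
with $\EE[\TC]\le CN\ln\ln N$.
\end{prop}

\begin{proof}
The phase consists of a sign and a mode. Mode 1 runs the process of
Theorem~\ref{thm-general}, with $h=N$. For mode 2, cut $\bbZ_N$ into
intervals of length $l=\lceil N/\ln N\rceil$, the last possibly
shorter. On each interval run the single-block process for the
restriction of $\pi$, with $h=l$. Let $\lambda_1,\lambda_2$ be the two
refresh probabilities. At a refresh, the mode changes with probability
$1/2$ in mode 1 and with probability $\eps=1/(1+\ln N)\le1/2$ in mode 2.

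Mix the two stationary distributions with weights $c_1,c_2$ such that
$c_1\lambda_1/2=c_2\lambda_2\eps$. Both have level marginal $\pi$, so
the flow into every state through refreshes is the same as without
changes of mode. The mixture is therefore stationary, and we have an
MQBD for $\pi$. Every phase is refreshed to $(+,\text{mode }2)$ with
probability at least $\lambda_1/4$. We use a common event of this
probability for all phases, so that the phases merge in mean time
$O(N)$.

A period in mode 2 followed by a period in mode 1 has mean length
$O(N)$; call it a cycle. With probability $1/2$ the period in mode 1
has at least two epochs. By (\ref{eq-doeblin}), each cycle thus
contracts the total variation distance between laws of the level by the
factor $71/72$. Apply the argument of (\ref{eq-PW}) to the index of the
interval, which takes $O(\ln N)$ values. After $O(\ln\ln N)$ cycles,
all copies lie in one interval with probability at least $1/2$. The
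next period in mode 2 has, with probability at least $c$, the
$O(\ln N)$ epochs needed to make (\ref{eq-PW}) at most $1/2$ on that
interval. Repeating until success proves the bound.
\end{proof}

\section{Lower bounds for the expected coalescence time}
\label{sec-lower}

Throughout this section, $T=\EE[\TC]$, which we may assume to be
finite. Section~\ref{sub-any} allows any number of phases, and
Section~\ref{sub-two} treats two phases.

\subsection{Processes with any number of phases}\label{sub-any}

The following is the conductance bound of \citet{CLP}, stated for
coalescence. It shows that Theorem~\ref{thm-general} is optimal up to a
factor $C\ln(N+1)$ for every target.

\begin{prop}\label{prop-cond}
Every MQBD for $\pi$ satisfies $T\ge(N/2)\vee(\eta/8)$.
\end{prop}

\begin{proof}
The gap between two levels shrinks by at most two per step, so
$T\ge N/2$. Let $t=\lfloor2T\rfloor$. On the event $\{\TC\le t\}$,
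which has probability at least $1/2$, the level of a stationary copy at
time $t$ is determined by $U_1,\dots,U_t$. These are independent of its
initial level. Hence the copy crosses edge $i$ by time $t$ with
probability at least $(F(i)\wedge\Fb(i))/2$. The stationary flows over
the edge in the two directions are equal, so this probability is at
most $2t(\pi_i\wedge\pi_{i+1})$.
\end{proof}

Locality gives a stronger bound. A change in one ratio has a global
effect on the stationary distribution, and a local rule must produce
this effect from at most $2r$ levels. Monotonicity limits the total
influence of all the levels.

\begin{thm}\label{thm-local}
Let $2r\le N$. For every $r$-local rule with $M$ phases and every
nonincreasing $\pi$,
\[
T\ge\frac1{16rM}\sum_{j=0}^{N-1}\frac{F(j)\Fb(j)}{\pi_{(j-r+1)\vee0}}.
\]
For the uniform target, this reads $T\ge N(N+2)/(96rM)$.
\end{thm}

\begin{proof}
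Let $P$ be the transition matrix assigned to $\pi$. Put
$f(i,s)=(F(i-1)+F(i))/2$, whose stationary mean is $1/2$, and
$g=\sum_{t\ge0}(P^tf-1/2)$. The $t$th term is bounded by $\PP(\TC>t)$
in absolute value, so the series converges and $(I-P)g=f-1/2$. By
monotonicity, $g(i,s)$ is nondecreasing in $i$, and
$g(N,s)-g(0,s)\le T$. The nonnegative numbers
\[
\Delta_i=\sum_s\{g((i+1)\wedge N,s)-g((i-1)\vee0,s)\}
\]
therefore satisfy $\sum_i\Delta_i\le2MT$.

Fix $j$, and obtain $\pi'$ by doubling the weights of levels
$0,\dots,j$ and dividing all weights by $1+F(j)$. This target is
nonincreasing, and only the ratio $\gamma(j)$ has changed. Let $P'$ and
$\mu'$ be its transition matrix and stationary distribution. The usual
perturbation identity \citep{Sch}, together with
$\sum_{i\le j}\pi_if(i,s)=F(j)^2/2$, gives
\begin{equation}\label{eq-pert}
\mu'(P'-P)g=\mu'(I-P)g=\mu'f-\frac12=-\frac{F(j)\Fb(j)}{2(1+F(j))}.
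\end{equation}
The rows of $P$ and $P'$ agree unless $j-r<i\le j+r$. As $2r\le N$,
they agree at some level, and so the two autonomous phase processes
have the same transition matrix. Since levels move by at most one, it
follows that $|(P'-P)g(i,s)|\le\Delta_i$. On the exceptional levels,
$\pi'_i\le2\pi_{(j-r+1)\vee0}/(1+F(j))$. Thus (\ref{eq-pert}) implies
\[
\frac{F(j)\Fb(j)}{4\pi_{(j-r+1)\vee0}}\le\sum_{j-r<i\le j+r}\Delta_i.
\]
Summed over $j$, the right-hand sides total at most $2r\cdot2MT$.
\end{proof}

\begin{examp}[Zipf distribution]
Let $\pi_i\propto(i+1)^{-\alpha}$ with $\alpha>0$ fixed, and let
$r\le N/4$. Each term with $N/2\le j\le3N/4$ in
Theorem~\ref{thm-local} is at least a constant multiple of $N$. Hence
$T\ge c_\alpha N^2/(rM)$ for some $c_\alpha>0$. By
Theorem~\ref{thm-upper} with $\ell=\lceil r/2\rceil$, two phases attain
the order $N^2/r$ for all $r\le N/\sqrt{\ln N}$.
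\end{examp}

\subsection{Processes with two phases}\label{sub-two}

The next theorem makes no assumption of locality. Its proof shows that
a process with coalescence time $T$ can produce only $O(T^2/N^2)$ units
of information about the final level, on a suitable coarse scale,
whereas coalescence requires order $\ln N$.

\begin{thm}\label{thm-two}
Every two-phase MQBD for the uniform distribution on $\bbZ_N$ satisfies
$T\ge cN\sqrt{\ln N}$.
\end{thm}

\begin{proof}
Let $n=N+1$. Since $T\ge N/2$, we may assume that $n$ exceeds any
prescribed absolute constant. We may also assume that $T\le n\ln n$.
Label the phases $1,2$ so that their stationary probabilities satisfy
$\nu_1\ge\nu_2$. Let $\kappa\le\nu_2$ be the stationary probability of
a step from phase 1 to phase 2, which is also that of a step from phase
2 to phase 1. When $\nu_s>0$, let $\mu_s$ be the stationary law of the
level given phase $s$. Denote its distribution function by $G_s$ and
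its largest atom by $\xi_s$. Note that $\xi_s\le1/(n\nu_s)$.

We use the dual process of \citet{Sie}, measured by its stationary mass
as in the evolving-set method \citep{MP}. Take a stationary version
$(X_t,S_t)_{t\le0}$, where $U_t$ drives the step from $t-1$ to $t$. The
$\sigma$-fields $\mathcal F_t$ generated by
$S_{-t},U_{-t+1},\dots,U_0$ increase with $t\ge0$, because the phase is
autonomous. For a level $k$, consider the martingale
\[
Z_t^k=\PP(X_0\le k\mid\mathcal F_t)=G_{S_{-t}}(I_t^k).
\]
Here $I^k_t$ is the largest $i$ such that the copy started from
$(i,S_{-t})$ at time $-t$ has level at most $k$ at time $0$; it is $-1$
if there is no such $i$. Property (i) of an MQBD gives both this
formula and $|I^k_{t+1}-I^k_t|\le1$.

Let $\tau$ be the least $t$ such that $U_{-t+1},\dots,U_0$ make all
copies coalesce. Then $\tau$ has the law of $\TC$, and
$Z^k_t=Z^k_\tau\in\{0,1\}$ for $t\ge\tau$. Moreover, $\{\tau>t\}$ is
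independent of $(S_{-t},S_{-t-1})$. Let $Z$ be a vector of these
martingales and $\Psi$ a $C^1$ function. Suppose that constants
$R_{ss'}\ge0$ bound the remainder
\[
\Psi(Z_{t+1})-\Psi(Z_t)-\nabla\Psi(Z_t)\cdot(Z_{t+1}-Z_t)
\]
from above whenever $(S_{-t},S_{-t-1})=(s,s')$. Taking expectations and
summing over $t<\tau$, we obtain
\begin{equation}\label{eq-tool}
\EE[\Psi(Z_\tau)-\Psi(Z_0)]\le
T\{\kappa(R_{12}+R_{21})+\nu_1R_{11}+\nu_2R_{22}\}.
\end{equation}
Fix a level $k^*$ with $|G_1(k^*)-1/2|\le1/n$, and write
$Z^*=Z^{k^*}$.

\medskip\noindent
{\it Step 1. The frequency of phase changes.}

Stop $Z^*$ at $\tau$ or at the first $t$ with $S_{-t}=2$, whichever is
earlier. The sum of its mean square increments is at most
$T(2/n)^2+\kappa T$. With probability at least $1/2-\kappa T$, we have
$S_{-t}=1$ for all $0\le t\le\tau$, and then the martingale has moved
by at least $1/3$. Thus $(1/2-\kappa T)/9\le4T/n^2+\kappa T$, which
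gives
\begin{equation}\label{eq-klow}
\kappa T\ge1/25.
\end{equation}
In particular, $\nu_2\ge\kappa\ge n^{-2}$.

Let $\Delta(i)=|G_1(i)-G_2(i)|$. If $s'$ is the phase other than $s$,
then
\begin{align*}
\PP(X_{-1}\le i,\,S_0=s)&=(\nu_s-\kappa)G_s(i)+\kappa G_{s'}(i),\\
\PP(X_0\le i,\,S_0=s)&=\nu_sG_s(i).
\end{align*}
The two events can differ only when $X_0\in\{i,i+1\}$ and $S_0=s$.
Hence
\begin{equation}\label{eq-flow}
\kappa\Delta(i)\le\nu_s\mu_s(\{i,i+1\})\le2/n,\qquad s=1,2.
\end{equation}

We next bound the atoms. Suppose that $\xi_s\ge2/n$, and let $i$ carry
this atom. Then $G_s(i)-F(i)$ or $F(i-1)-G_s(i-1)$ is at least
$\xi_s/4$. Since $G_s$ is nondecreasing and $F$ has increments $1/n$,
we have $|G_s-F|\ge\xi_s/8$ on at least $n\xi_s/8$ levels. As $F$ is a
mixture of $G_1$ and $G_2$, we also have $\Delta\ge|G_s-F|$. By
(\ref{eq-flow}),
\[
\frac{n\xi_s^2}{64}\le\sum_i\Delta(i)\le\frac{2\nu_s}{\kappa}
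\le\frac2{\kappa n\xi_s}.
\]
With (\ref{eq-klow}), this gives $\xi_s^3\le C(\ln n)/n$. In all cases,
therefore,
\begin{equation}\label{eq-atoms}
\xi_s\le n^{-0.3},\qquad
\zeta:=T(\nu_1\xi_1^2+\nu_2\xi_2^2)\le n^{-1/4}.
\end{equation}

Apply (\ref{eq-tool}) to $Z^*$ and $\Psi(x)=x^2$. The left-hand side is
at least $1/18$. By (\ref{eq-flow}), we can take $R_{ss}=\xi_s^2$ and
$R_{ss'}=8/(\kappa n)^2+2\xi_{s'}^2$ for $s\ne s'$. Thus
$1/18\le16T/(\kappa n^2)+3\zeta$, and so
\begin{equation}\label{eq-kup}
\frac{T}{\kappa n^2}\ge c,\qquad \kappa T\le C(\ln n)^2.
\end{equation}

\medskip\noindent
{\it Step 2. The difference $\Delta$ is rarely small.}

Group the levels into pairs $J_j=\{2j,2j+1\}$, leaving out level $N$ if
$n$ is odd. Fix $s$ and $\eps\ge n^{-0.1}$, and let $\rho$ be the total
$\mu_s$-mass of the pairs with $\Delta(2j)\le\eps$. We claim that
\begin{equation}\label{eq-rho}
\rho^3\le C\kappa T\eps^2.
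\end{equation}
If $\rho\le100\eps$, this follows from $\rho^3\le\rho^2$ and
(\ref{eq-klow}). Assume that $\rho>100\eps$.

Choose a maximal $3\eps$-separated subset $y_1<\dots<y_K$ of
\[
\{G_s(2j):\Delta(2j)\le\eps\}\cap[\rho/4,\,1-\rho/4].
\]
The pairs in question correspond to disjoint intervals
$(G_s(2j-1),G_s(2j+1)]$ of total length $\rho$, each lying within
$\xi_s\le\eps$ of $G_s(2j)$. Maximality gives
$\rho\le\rho/2+2\eps+8\eps K$. Hence $\rho/(20\eps)\le K\le1/\eps$.

Write $y_l=G_s(i_l)$ with $\Delta(i_l)\le\eps$, and add $i_0=-1$,
$y_0=0$, $i_{K+1}=N$ and $y_{K+1}=1$. Two consecutive values of
$I_t^{k^*}$ lie in a common interval $[i_l,i_{l+1}]$. Whatever the
phases are, the two corresponding values of $Z^*$ then lie in
\begin{equation}\label{eq-int}
[y_l-\eps,\;y_{l+1}+\eps].
\end{equation}

At least $K/2$ indices $l\in\{1,\dots,K\}$ satisfy
$y_{l+1}-y_{l-1}\le4/K$. Let $\Psi''=1/\eps$ on the disjoint intervals
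$(y_l-\eps,y_l+\eps)$ belonging to these indices, and $\Psi''=0$
elsewhere. An interval (\ref{eq-int}) meets at most two of them, and if
it meets one, its length is at most $4/K+2\eps\le6/K$. In
(\ref{eq-tool}) we can therefore take $R_{12}=R_{21}=24/K$ and
$R_{ss}=\xi_s^2/\eps$.

Given $Z_0^*=x$, the variable $Z^*_\tau$ is Bernoulli with mean $x$. So
the conditional mean of $\Psi(Z_\tau^*)-\Psi(Z^*_0)$ is
\[
\int_0^1\Psi''(y)\,(x\wedge y)(1-x\vee y)\,dy\ge c\,x(1-x)K\rho.
\]
Since $\nu_1\ge1/2$, we obtain $cK\rho\le48\kappa T/K+\zeta/\eps$. The
last term can be absorbed on the left, because $\zeta/\eps\le n^{-0.15}$
and $K\rho\ge500\eps\ge n^{-0.1}$. Thus $K^2\rho\le C\kappa T$, which
proves (\ref{eq-rho}).

\medskip\noindent
{\it Step 3. The relative entropy between the two phases.}

Call $J_j$ {\it regular} if $\Delta(2j)>n^{-0.1}$; sums over $j$ below
run over regular pairs. By (\ref{eq-atoms})--(\ref{eq-rho}), the levels
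outside regular pairs have mass at most $n^{-0.06}$ under each $\mu_s$.
Let $\alpha_j=\mu_1(J_j)$, $\beta_j=\mu_2(J_j)$ and
\[
H=\sum_j(\alpha_j-\beta_j)\ln\frac{\alpha_j}{\beta_j}.
\]
By (\ref{eq-flow}), both $\nu_1\alpha_j$ and $\nu_2\beta_j$ lie in
$[\kappa\Delta(2j),2/n]$. Therefore
\[
\Big|\ln\frac{\alpha_j}{\beta_j}-\ln\frac{\nu_2}{\nu_1}\Big|
\le\ln\frac2{n\kappa\Delta(2j)}
=\frac12\ln\frac{4T}{\kappa n^2}+\ln\frac1{\Delta(2j)\sqrt{\kappa T}}.
\]
By (\ref{eq-rho}), the regular pairs on which the last term is at least
$x\ge0$ have mass at most $C\exp(-2x/3)$ under each $\mu_s$. In
addition,
$|\sum_j(\alpha_j-\beta_j)\ln(\nu_2/\nu_1)|\le2n^{-0.06}\ln n$. Using
(\ref{eq-kup}), we conclude that
\begin{equation}\label{eq-H}
H+2\le C+\Big(\ln\frac{4T}{\kappa n^2}\Big)\vee0
\le\frac{CT}{\kappa n^2}.
\end{equation}

\medskip\noindent
{\it Step 4. The entropy needed for coalescence.}

Let $L=\lfloor n^{0.01}\rfloor$, and choose $-1=k_0<k_1<\dots<k_L=N$
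with $|G_1(k_l)-l/L|\le2/n$. With $Z^{-1}=0$ and $I^{-1}=-1$, the
numbers $x_l=Z^{k_l}-Z^{k_{l-1}}$ form a probability vector. We apply
(\ref{eq-tool}) to the convex function
\[
\Psi=\sum_{l=1}^L(x_l+1/L)\ln(Lx_l+1).
\]
At time $\tau$ the vector is a unit vector, and $\Psi$ takes its
maximum value, which exceeds $\ln L$. At time $0$, if $S_0=1$, then all
$x_l\le2/L$ and $\Psi\le2\ln3$. So the left-hand side of
(\ref{eq-tool}) is at least $c\ln n$.

The remainder in a step from $x$ to $x'$ is
\[
\sum_l d(x'_l+1/L,\,x_l+1/L),\qquad d(u,v)=u\ln(u/v)-u+v.
\]
If the phase stays equal to $s$, then $|x'_l-x_l|\le2\xi_s$. Since
$d(u,v)\le(u-v)^2/v$, we can take $R_{ss}=4L^2\xi_s^2$.

Suppose that $(S_{-t},S_{-t-1})=(1,2)$. Then $x_l$ is the $\mu_1$-mass
of the interval $(I_t^{k_{l-1}},I_t^{k_l}]$, and $x'_l$ is within
$2\xi_2$ of its $\mu_2$-mass. Replace $x_l$ and $x'_l$ by the sums of
$\alpha_j$ and of $\beta_j$, respectively, over the regular pairs
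contained in this interval. Each number changes by at most
$n^{-0.06}+4n^{-0.3}\le2n^{-0.06}$. The partial derivatives of $d$ on
$[1/L,2]^2$ are at most $2L$ in absolute value, so the remainder
changes by at most $8L^2n^{-0.06}\le1$. The function $d$ is
nonnegative, and it is subadditive because it is convex and
homogeneous. As $d(1/L,1/L)=0$, we can take
$R_{12}=1+\sum_jd(\beta_j,\alpha_j)$. In the same way, we can take
$R_{21}=1+\sum_jd(\alpha_j,\beta_j)$. Then $R_{12}+R_{21}=H+2$.

Now (\ref{eq-tool}), (\ref{eq-atoms}) and (\ref{eq-H}) give
\[
c\ln n\le\kappa T(H+2)+4L^2\zeta\le\frac{CT^2}{n^2}+1,
\]
which proves the theorem.
\end{proof}

\begin{rem}
The use of relative entropy to control the contraction of random maps is
familiar from smooth random dynamics; see, e.g., \citet{Bax}. For one
phase, (\ref{eq-tool}) with $\Psi(x)=x^2$ gives $F(k)\Fb(k)\le T/n^2$.
This recovers the known quadratic bound for the uniform target, in the
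form $T\ge N(N+2)/4$.
\end{rem}

Combining the bounds, we arrive at the main result.

\begin{thm}\label{thm-main}
The estimate (\ref{eq-main}) holds for all $N\ge2$ and $1\le r\le N$.
Its lower bound holds, for every two-phase $r$-local rule, at the
uniform target.
\end{thm}

\begin{proof}
For the upper bound, use Lemma~\ref{lem-w} and Theorem~\ref{thm-upper}
with $\ell=\lceil r/2\rceil\wedge\lceil N/\sqrt{\ln N}\rceil$. At the
uniform target, $T\ge cN^2/r$ follows from Theorem~\ref{thm-local} if
$2r\le N$, and from Proposition~\ref{prop-cond} otherwise.
Theorem~\ref{thm-two} supplies the other term.
\end{proof}

\section{Perfect samplers using the monotone QBD-process}
\label{sec-samplers}

Applying CFTP to an MQBD and discarding the phase gives an exact sample
from $\pi$. As in \citet{M17}, we measure running time by the number of
uniform random variables used. Doubling CFTP has expected running time
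$O(\EE[\TC])$ \citep{PW}. Read-once CFTP \citep{Wil} stops at the
second coalescing block of updates, so with block size
$B\ge2\EE[\TC]$ its expected running time is at most $4B$. For
nonincreasing targets, Theorem~\ref{thm-upper} provides such a $B$ in
terms of $N$ and $r$ alone. Conversely, neither algorithm stops before
its updates have made all copies coalesce, so each has expected running
time at least $\EE[\TC]$. Hence (\ref{eq-main}) also gives the optimal
worst-case order of both running times among two-phase $r$-local rules.

The read-once sampler based on (\ref{eq-w}) follows three copies, and
each needs the transition probabilities of its current block. These are
computed from at most $2\ell$ unnormalized weights, with $O(\ell)$
arithmetic operations and storage. That work is not counted in the
running time above. Inverse transform sampling, which sums all the
weights, takes time $O(N)$ and remains faster; our bounds describe the
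limits of monotone nearest-neighbor CFTP.

We have not determined whether the factor $1/M$ in
Theorem~\ref{thm-local} is sharp, or whether some bounded number of
phases achieves $\EE[\TC]=O(N)$ for the uniform target. Processes whose
phase transitions depend on the level lie outside
Theorems~\ref{thm-local} and~\ref{thm-two}.

\end{document}
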